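# Taylor dispersion in the heat phase of mean-field transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Bruno, Pasqualotto and Agazzi describe self-attention at large inverse temperature $\beta$ by an alignment phase, in which tokens collapse onto a subspace $E_{\max}$, followed at depth of order $\beta$ by a heat equation on that subspace. The second step assumes that the collapse is exact. We determine how far this assumption can be weakened, for an explicit family of weights on $\mathbb S^2$ satisfying their hypotheses in the forward case. For every positive Lipschitz initial density, the collapse stops at distance of order $\beta^{-1/2}$. For tokens started in a Gaussian layer of thickness $\delta\lesssim\beta^{-1/2}$, the heat equation is the limit up to depth $\beta T$ if and only if $\delta\le e^{-(T-o(1))\beta}$. Thicker layers converge to a different diffusion equation, whose explicit coefficient depends on entries of the weights outside $E_{\max}$ and can be arbitrarily large.

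## 1 Introduction

Tokens passing through a deep stack of self-attention layers can be modeled as interacting particles on a sphere [10, 12]. In [5], Bruno, Pasqualotto and Agazzi organize the large-$\beta$ behavior of this system into phases. On times of order one, tokens approach the dominant eigenspace $E_{\max}$ of $VK^TQ$. On times of order $\beta$, they are described by a heat equation on $E_{\max}$, provided that $Q^TK$ and $V$ act there as scalars.

These two phases are analyzed separately. The first is studied for positive densities on the whole sphere, and the second for measures supported exactly in $E_{\max}$ [5, Assumption 3]. The conclusions of [5] ask when $E_{\max}$ is stable at finite $\beta$, so that this assumption can be justified and the phases joined. The forward heat equation looks like the favorable case, since it is well posed and forgets small errors in its data. We show that in this case a vanishing error in the support assumption can change the limiting equation.

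**Contributions.** We study a two-parameter family of weights on $\mathbb S^2$. All its members have the equatorial plane as $E_{\max}$ and induce the same dynamics on it.

1. For every initial density allowed in the alignment theorem of [5], tokens stay at distance $O(\beta^{-1/2})$ from the equator for an exponentially long time. A positive fraction of them is no closer during the heat phase (Theorem 3.1).
2. A Gaussian layer of thickness $\delta$ inflates to this scale at depth about $\log(1/\delta)$. Its longitude follows the heat equation until then, and afterwards follows
$$\partial_\tau\rho=\partial_\theta\big((1+\kappa\sin^2\theta)\,\partial_\theta\rho\big).$$
We compute $\kappa$ and prove convergence in total variation at rate $\beta^{-1/2}$ (Theorem 3.2).
3. Consequently, the support assumption cannot be relaxed to any polynomially small neighborhood of $E_{\max}$. For these layers we find the exact exponential threshold (Corollary 3.5).

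**Related works.** The heat equation was linked to attention in [12]. Proposition 3.9 of [5] shows that its solutions satisfy the mean-field equation on $E_{\max}$ up to a small residual. The forward model is a diffusion-velocity method [9], and quantitative heat limits for equations of this type were recently proved in [1]. Our question is what happens when the measure is slightly off the manifold on which that limit is taken.

The closest quantitative result on alignment is due to Alcalde, Bungert, Riedl and Roith [2]. For symmetric $VK^TQ$, they bound the distance to the aligned state by $O(e^{Ct}\sqrt{\log\beta/\beta}+e^{-ct})$, which is informative up to times of order $\log\beta$. For our family, Theorem 3.1 reaches times $e^{c\beta}$ and supplies a matching lower bound on the spatial scale. It is consistent with the conjecture of [6] that energy minimizers have full support for positive definite weights.

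Several ideas come from elsewhere. Attention in Euclidean space preserves Gaussian measures [8], which suggests the profile of the layer. The enhancement of diffusion by shear is the mechanism of Taylor [13] and Aris [3]. Here attention provides the transverse relaxation, with no noise. Our proof combines a truncated Hilbert expansion, as in [7], with a relative entropy estimate in the spirit of [14].

## 2 Framework and notation

Let $B=Q^TK$ and $P_xy=y-\langle x,y\rangle x$. The token distribution $\mu_t\in\mathcal P(\mathbb S^2)$ solves
$$
\partial_t\mu+\operatorname{div}(\mu\,\chi_\beta[\mu])=0,\qquad
\chi_\beta[\mu](x)=P_x\frac{\int e^{\beta\langle x,Bx'\rangle}Vx'\,\mu(dx')}{\int e^{\beta\langle x,Bx'\rangle}\mu(dx')}. \tag{1}
$$
The $N$-token system is the case of empirical initial data. For $s>1$ and $w\in\mathbb R$ we take
$$
B=\begin{pmatrix}1&0&0\\0&1&0\\0&0&s\end{pmatrix},\qquad
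V=\begin{pmatrix}-1&0&w\\0&-1&0\\0&0&-s\end{pmatrix}. \tag{2}
$$
The eigenvalues of $VB^T$ are $-1,-1,-s^2$, and $E_{\max}=\operatorname{span}(e_1,e_2)$. On this plane $B=\mathrm{Id}$ and $V=-\mathrm{Id}$. Thus Assumptions 1 and 4 of [5] hold, and the heat phase of [5] is $\partial_\tau\rho=\partial_\theta^2\rho$, with $\tau=t/\beta$, for all $s$ and $w$.

We write $x=(r\cos\theta,r\sin\theta,z)$, with $r=\sqrt{1-z^2}$ and $\theta\in\mathbb T=\mathbb R/2\pi\mathbb Z$. A second token $x'$ has coordinates $r',\theta',z'$. Set
$$
\sigma_*=\frac1{\sqrt{s^2-1}},\qquad \kappa=\frac{w^2(s^2+s-1)}{s^2(s^2-1)^2}. \tag{3}
$$

We use two known facts.

- **Alignment** [5, Theorem 3.2, Proposition 3.4 and Appendix A.1]. Let $\mu_0$ have a positive Lipschitz density. On each bounded time interval, the densities of $\mu_t$ are bounded uniformly for large $\beta$, and $\mu_t$ converges weakly to a limit $\mu_t^\infty$. All limit points of $\mu_t^\infty$ as $t\to\infty$ are supported in $E_{\max}$.
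- **Dobrushin's estimate** ([4] and [5, proof of Lemma 3.1]). Two solutions of (1) satisfy $W_1(\mu_t,\nu_t)\le e^{L_\beta t}W_1(\mu_0,\nu_0)$, with $L_\beta$ independent of the data.

## 3 Main results

A formal computation explains the statements below. Suppose that $\sqrt\beta z$ is a centered Gaussian of variance $\sigma^2$. A token at height $z$ then attends to the mean height $az$, where $a=s\sigma^2/(1+\sigma^2)$, and so $\dot z\approx(1-sa)z$. This has three consequences.

- **Contraction.** A wide layer shrinks at rate $s^2-1$, as in the alignment phase.
- **Inflation.** A thin layer grows at rate $1$. The two effects balance at $\sigma=\sigma_*$.
- **Shear.** The entry $w$ turns the attended height into a drift along the equator, of size $\beta^{-1/2}$. This drift averages to zero across the layer. Its second-order effect has size $\beta^{-1}$, the same as the heat flow.

### 3.1 The thickness of the aligned state

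**Theorem 3.1.** *Let $s>1$ and $w\in\mathbb R$. There are $c,C>0$, depending only on $s$ and $w$, such that the following holds for every $\mu_0$ with a positive Lipschitz density.*

*(i) For every $M>0$,*
$$\limsup_{\beta\to\infty}\ \sup_{C\log\beta\le t\le e^{c\beta}}\mu_t\big(|z|>M\beta^{-1/2}\big)\le CM^{-4}.$$

*(ii) For every $T>0$,*
$$\liminf_{\beta\to\infty}\ \frac1{\beta T}\int_0^{\beta T}\mu_t\big(|z|>c\beta^{-1/2}\big)\,dt\ge c.$$

*Proof sketch.* A token near the equator is pushed outward only by keys that score below the token itself, and a covering argument bounds the total attention paid to such keys. For (ii), the flow expands area on average whenever most tokens lie in a much thinner band. This cannot persist, because entropy is bounded below. The proof is in Appendix A. ∎

### 3.2 The heat phase near $E_{\max}$

We next consider data at the scale found in Theorem 3.1, or closer to $E_{\max}$.

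**Assumption 1.** Under $\mu_0$, the longitude $\theta$ has a fixed smooth positive density $\rho_0$, and $z=\delta\xi$ with $0<\delta\le\sigma_*\beta^{-1/2}$. Here $\xi$ is a standard Gaussian conditioned on $|\xi|\le\log\beta$, independent of $\theta$.

Let $\tau_\delta=\beta^{-1}\log(1/\delta)$. Define $\rho^\delta$ and $\sigma$ by
$$
\partial_\tau\rho^\delta=\partial_\theta\Big(\big(1+\kappa\,\mathbf 1_{\{\tau>\tau_\delta\}}\sin^2\theta\big)\partial_\theta\rho^\delta\Big),\qquad \rho^\delta(0)=\rho_0, \tag{4}
$$
$$
\dot\sigma=\Big(1-\frac1{2\beta}\Big)\Big(1-\frac{s^2\sigma^2}{1+\sigma^2}\Big)\sigma,\qquad \sigma(0)=\delta\sqrt\beta. \tag{5}
$$

**Theorem 3.2.** *Let $s>1$, $w^2<4s^3$ and $T>0$, and let Assumption 1 hold. There are $C$ and $\beta_0$, independent of $\delta$, such that for $\beta\ge\beta_0$, in the coordinates $(\theta,z)$,*
$$
\sup_{0\le\tau\le T}\Big\|\mu_{\beta\tau}-\rho^\delta(\tau,\theta)\,d\theta\otimes\mathcal N\big(0,\sigma(\beta\tau)^2/\beta\big)\Big\|_{TV}\le C\beta^{-1/2}.
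$$

*Proof sketch.* We first build an approximate solution, accurate to any power of $\beta^{-1}$, which is a Gaussian in $z$ times a polynomial. We then show that the linearized equation has bounded growth in $L^2$ over times of order $\beta$. This works because the leading attention operator is self-adjoint and nonnegative both at $\sigma=0$ and at $\sigma=\sigma_*$, and the layer passes quickly between these values. Finally, a Lyapunov function controls the rare tokens in the tails, which carry very large attention weights. The proof is in Appendix B. ∎

**Remark 3.3.** For $s=2$ and $w=3$ we have $\kappa=5/4$. If $\rho_0=(1+\frac12\cos\theta)/2\pi$ and $\tau_\delta\to0$, the first Fourier coefficient of the limit initially decays at rate $31/16$ instead of $1$.

**Remark 3.4.** Any $\kappa>0$ is obtained by taking $w=\sqrt\kappa\,s(s^2-1)/\sqrt{s^2+s-1}$ with $s$ close to $1$. Hence arbitrarily large corrections occur for weights arbitrarily close to $B=\mathrm{Id}$, $V=-\mathrm{Id}$. Moreover, $w$ affects neither the spectrum of $VK^TQ$ nor the restrictions of the weights to $E_{\max}$. Those data therefore do not determine the limiting equation.

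### 3.3 The sharp threshold

**Corollary 3.5.** *In Theorem 3.2, let $w\ne0$, let $\rho_0$ be nonconstant, and let $\delta=\delta_\beta$. Then $\mu_{\beta\tau}$ converges in $W_1$, uniformly for $\tau\in[0,T]$, to the heat flow of $\rho_0$ on the equator if and only if*
$$\liminf_{\beta\to\infty}\ \beta^{-1}\log(1/\delta_\beta)\ge T.$$
*If $\tau_{\delta_\beta}\to\tau_0\in[0,\infty]$, the limit solves (4) with switching time $\tau_0$. The empirical measure of $N$ tokens sampled independently from $\mu_0$ has the same limit in probability, provided that $\beta=\beta_N\to\infty$ slowly enough.*

*Proof.* The solution of (4) depends continuously on the switching time. Theorem 3.2 therefore identifies the limit along every subsequence on which $\tau_{\delta_\beta}\to\tau_0$. If $\tau_0\ge T$, this limit is the heat flow.

Suppose that $\tau_0<T$ and that the limit is also the heat flow. Then $\partial_\theta(\sin^2\theta\,\partial_\theta\rho)=0$ on $(\tau_0,T)$. Evaluating $\sin^2\theta\,\partial_\theta\rho$ at $\theta=0$ shows that $\rho$ is constant. This is impossible, because the heat semigroup is injective.

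For the last claim, the expected $W_1$ error of an $N$-sample on $\mathbb S^2$ tends to zero uniformly in the sampled law. Apply Dobrushin's estimate on $[0,\beta T]$. ∎

## 4 Conclusions

For the weights (2), the subspace $E_{\max}$ is stable on the macroscopic scale, but this does not justify replacing the token distribution by one supported on it. The remaining layer of width $\beta^{-1/2}$ can contribute to the heat phase at leading order.

For a fixed density on the whole sphere we have identified the width of the layer only. We have not proved that its profile becomes Gaussian, or that its longitude follows (4). The range $w^2\ge4s^3$, where our linear estimate loses its sign, and higher dimensions also remain open.

## A Proofs for the aligned state

In this appendix $c$ and $C$ depend only on $s$ and $w$.

### A.1 The attention coupling

For $\mu\in\mathcal P(\mathbb S^2)$, let $Z(x)=\int e^{\beta\langle x,Bx'\rangle}\mu(dx')$ and define
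$$
p(x,dx')=\frac{e^{\beta\langle x,Bx'\rangle}\mu(dx')}{Z(x)},\qquad
\Gamma=\mu(dx)\,p(x,dx'),\qquad
\Pi(dx)=\frac{e^{\beta\langle x,Bx\rangle}\mu(dx)}{Z(x)}.
$$
Then
$$
\Gamma=\exp\Big(-\tfrac\beta2|x-x'|^2+\beta(s-1)z(z'-z)\Big)\,\Pi(dx)\,\mu(dx'). \tag{6}
$$
Apply Lemma C.1 to the measure $e^{\beta\langle x,Bx\rangle/2}\mu$ and the kernel $e^{-\beta\langle x-x',B(x-x')\rangle/2}$. It gives
$$
\Pi(\mathbb S^2)\le C\beta,\qquad \sup_{x'}\int e^{-\beta|x-x'|^2/8}\,\Pi(dx)\le C. \tag{7}
$$

The vertical velocity is $\dot z=\int\Xi\,p(x,dx')$, where
$$\Xi=-sz'+z\big(\langle x,Bx'\rangle-wx_1z'\big).$$
Put $\gamma_0=(s-1)/(2s)$. For a small $z_0>0$, define
$$\mathcal O=\{(x,x'):|z|\le z_0,\ zz'<(1-\gamma_0)z^2\}.$$

If $|z|\le z_0$ and $(x,x')\notin\mathcal O$, then
$$z\Xi\le-(s-|w|z_0)zz'+|Bx|z^2\le-cz^2.$$
The last step holds for small $z_0$, since $s(1-\gamma_0)>1$ and $|Bx|=1+O(z^2)$. On $\mathcal O$ we have $z(z'-z)\le0$ and $\gamma_0|z|\le|x-x'|$, hence $|\Xi|\le C|x-x'|$. Therefore
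$$
z\Xi\le-cz^2+C|x-x'|^2\mathbf 1_{\mathcal O}\quad\text{if }|z|\le z_0,\qquad
\mathbf 1_{\mathcal O}\Gamma\le e^{-\beta|x-x'|^2/2}\,\Pi\otimes\mu. \tag{8}
$$

### A.2 Proof of Theorem 3.1(i)

Fix $0<z_1<z_0/2$. By alignment, there is $t_0$ such that $\mu_{t_0}(|z|>z_1)\le z_1$ for all large $\beta$. Let $c_1=\gamma_0^2z_0^2/16$.

Consider a token that has $|z|\le z_1$ at time $t_0$ and reaches $|z|=z_0$ before time $e^{c_1\beta}$. It must cross the band $z_0/2\le|z|\le z_0$. By (7), (8) and Markov's inequality, such tokens have mass at most
$$
C\int_{t_0}^{e^{c_1\beta}}\Gamma_t\big(\mathcal O\cap\{|z|\ge z_0/2\}\big)\,dt\le C\beta e^{-c_1\beta}.
$$

Let $\hat\mu_t\le\mu_t$ be the part carried by the remaining tokens with $|z(t_0)|\le z_1$. Its mass is at least $1-2z_1$ for large $\beta$. By (7) and (8), the moment $m_4=\beta^2\int z^4d\hat\mu_t$ satisfies
$$\dot m_4\le-cm_4+C\beta^2\int_{\mathcal O}|x-x'|^4d\Gamma_t\le-cm_4+C.$$
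Consequently
$$m_4(t)\le\beta^2z_1^4e^{-c(t-t_0)}+C. \tag{9}$$
For $C\log\beta\le t\le e^{c_1\beta}$ we obtain $\mu_t(|z|>M\beta^{-1/2})\le2z_1+CM^{-4}$. Since $z_1$ is arbitrary, (i) follows. ∎

### A.3 Proof of Theorem 3.1(ii)

Let $m(x)=\int x'p(x,dx')$. Differentiating (1) gives
$$
\operatorname{div}\chi_\beta=\beta\int\big\langle P_xV(x'-m),P_xB(x'-m)\big\rangle\,p(x,dx')-2\langle x,Vm\rangle.
$$
We have $|Vy|,|By|\le|y|+C|y_3|$ and $-2\langle x,Vx'\rangle\ge2-|x-x'|^2-C|z'|$. A variance is at most the second moment about any point, so for $\beta\ge100$,
$$
\operatorname{div}\chi_\beta(x)\ge1.99-\int S\,p(x,dx'),\qquad S=\beta\big(1.02|x-x'|^2+Cz'^2\big). \tag{10}
$$

Let $\mathcal C=\{|z|\le r_0\beta^{-1/2}\}$ with $r_0\le1$, and let $n_t=1-\mu_t(\mathcal C)$. Write $d$ for the distance between $\theta$ and $\theta'$. On $\mathcal C\times\mathcal C$,
$$\langle x,Bx'\rangle=\cos d+O(r_0^2/\beta),\qquad |x-x'|^2\le d^2+Cr_0^2/\beta.$$
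Restricting the integral defining $Z$ to $\mathcal C$ only decreases it. Hence Lemma C.2, applied to the longitude marginal of $\mu_t|_{\mathcal C}$, gives
$$\int_{\mathcal C\times\mathcal C}S\,d\Gamma\le1.02\cdot1.89\,e^{Cr_0^2}+Cr_0^2\le1.94$$
for a fixed small $r_0$.

For $x\in\mathcal C$, the exponent in (6) is at most $C-\beta|x-x'|^2/4$. By (7), the complement of $\mathcal C\times\mathcal C$ therefore has $\Gamma$-measure at most $Cn_t$. We also have
$$\int S^2\,p(x,dx')\,\hat\mu_t(dx)\le C(1+m_4).$$
Indeed, $S^2\le C\beta^2z^4$ where $|x-x'|\le4(s-1)|z|$. Elsewhere $S^2\le C\beta^2|x-x'|^4$, and the exponent in (6) is at most $-\beta|x-x'|^2/4$.

Combining these bounds with (9), (10) and Cauchy–Schwarz,
$$
\int\operatorname{div}\chi_\beta\,d\hat\mu_t\ge0.05-4z_1-C\sqrt{n_t}-C\beta z_1^2e^{-c(t-t_0)}.
$$
The left side equals $-\frac d{dt}\int\varrho_t\log\varrho_t$, where $\varrho_t$ is the density of $\hat\mu_t$ relative to the uniform probability measure. This entropy is at least $-1/e$. At time $t_0$ it is bounded uniformly in $\beta$, by the density bound recalled in Section 2.

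Integrate over $[t_0,\beta T]$, divide by $\beta T$ and use Jensen's inequality. We get
$$
C\liminf_{\beta\to\infty}\Big(\frac1{\beta T}\int_0^{\beta T}n_t\,dt\Big)^{1/2}\ge0.05-4z_1-\frac{Cz_1^2}{T}.
$$
Letting $z_1\to0$ proves (ii). ∎

## B Proofs for the heat phase

Put $\varepsilon=\beta^{-1/2}$ and $\ell=\log(1/\varepsilon)$, and fix a large integer $L$. All estimates hold for small $\varepsilon$, uniformly in $\delta$ and $t\in[0,\beta T]$. Constants may depend on $s,w,\rho_0,T$ and $L$. We write $A\prec A'$ if $A\le\varepsilon^{-C}A'$ with an exponent $C$ *independent of $L$*.

### B.1 Layer coordinates

With $\sigma$ given by (5), set
$$
\omega=\frac1{1+\sigma^2},\quad a=s\sigma^2\omega,\quad q=sa,\quad \vartheta=\sigma(\sigma_*-\sigma),\quad X(\theta)=-w\sin\theta.
$$
Primes on $X$ and on densities denote $\theta$-derivatives. Since $1-q=\omega(1-\sigma^2/\sigma_*^2)$, we have $\sigma\le\sigma_*$ and $0\le q\le1$, and $\dot\sigma$ is comparable to $\vartheta$.

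Let $t_1$ and $t_2$ be the first times at which $\sigma\ge\varepsilon^L$ and $\sigma\ge\sigma_*/2$, both capped at $\beta T$. From (5),
$$
\int_0^{\beta T}\vartheta\,dt\le C,\qquad
(t_2-t_1)+\int_{t_1}^{\beta T}(\sigma_*-\sigma)\,dt+\big|t_1-\beta\min(\tau_\delta,T)\big|\le C\ell. \tag{11}
$$

Write $z=\varepsilon\sigma u$ and $\theta'=\theta+\varepsilon\eta$ with $|\eta|\le\pi/\varepsilon$. Let $D=(D_1,D_2)=(\varepsilon\partial_\theta,\partial_u)$. In the coordinates $(\theta,u)$, equation (1) reads
$$\partial_t\mu+D\cdot(\mu\,v[\mu])=0,\qquad v[\mu](x)=\frac{\int b\,k\,\mu(dx')}{\int k\,\mu(dx')},$$
where
$$
\begin{aligned}
k&=e^{\beta(\langle x,Bx'\rangle-r)}=\exp\big(\varepsilon^{-2}r(r'\cos\varepsilon\eta-1)+s\sigma^2uu'\big),\\
b_1&=r^{-1}\big(-\varepsilon^{-1}r'\sin\varepsilon\eta+\sigma Xu'\big),\\
b_2&=-su'+u\big[rr'\cos\varepsilon\eta-(1-q)(1-\tfrac{\varepsilon^2}2)+\varepsilon\sigma rX'u'+s\varepsilon^2\sigma^2uu'\big].
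\end{aligned} \tag{12}
$$

Let $G$ be the standard Gaussian density. We write $\langle g\rangle=\int gG\,du$, denote the norm of $L^2(G\,d\theta\,du)$ by $\|\cdot\|$, and set $\operatorname{div}_Gv=D_1v_1+(\partial_u-u)v_2$.

Let $\mathbb E$ denote expectation over independent $\eta\sim\mathcal N(0,1)$ and $u'\sim\mathcal N(au,\omega)$. Define
$$\mathsf Pf=\mathbb E f(\theta+\varepsilon\eta,u'),\qquad \mathsf Mf=\mathbb Ef(\theta,u').$$
Completing the square shows that, for $|\eta|\le\pi/\varepsilon$, the measure $k\,G(u')\,d\theta'du'$ is $Z_0e^\Lambda$ times the law of $(\eta,u')$, where
$$
Z_0=\varepsilon\sqrt{2\pi\omega}\,e^{q\sigma^2u^2/2},\qquad
\Lambda=\varepsilon^{-2}r(r'\cos\varepsilon\eta-1)+\tfrac12\eta^2+\tfrac12\sigma^2u'^2.
$$
The Taylor series of $\Lambda$ in $\varepsilon$ starts at order two.

### B.2 An approximate solution

Let $\mathcal A$ be the space of polynomials in $u$ with coefficients in $C^\infty(\mathbb T)$. We write $O_{\mathcal A}(m)$ for an element of bounded degree whose coefficients are $O(m)$ in every $C^n(\mathbb T)$.

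Consider $h=\rho(\theta)+\varepsilon g$ with $\rho>0$, $g\in\mathcal A$ and $\langle g\rangle=0$. Define $v^L[h]$ as the formal Taylor polynomial of order $L$ in $\varepsilon$ of
$$
\frac{\mathbb E[b\,e^\Lambda h(\theta+\varepsilon\eta,u')]}{\mathbb E[e^\Lambda h(\theta+\varepsilon\eta,u')]}, \tag{13}
$$
where the integrands are expanded before integrating.

The result is a polynomial in $u$. Its coefficients are smooth in $\sigma\in[0,\sigma_*]$. They are polynomial in $\varepsilon$, $1/\rho$, $\cos\theta$, $\sin\theta$ and finitely many derivatives of $\rho$ and of the coefficients of $g$. We call such expressions *regular*.

Gaussian integration by parts gives $\mathbb E[(u'-au)g(\theta,u')]=\omega\mathsf M\partial_ug$. Hence, up to $\varepsilon^2$ times regular expressions,
$$
v_1^L=\sigma aXu+\frac\varepsilon\rho\big(-\rho'+\sigma\omega X\,\mathsf M\partial_ug\big),\qquad
v_2^L=\varepsilon\Big(\sigma aX'u^2-\frac{s\omega}\rho\,\mathsf M\partial_ug\Big). \tag{14}
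$$

**Proposition B.1.** *There is $h=\bar\rho+\varepsilon g$, continuous and piecewise smooth in $t$, with $h(0)=\rho_0$ and $\bar\rho,g=O_{\mathcal A}(1)$, such that*
$$\partial_th+\operatorname{div}_G\big(h\,v^L[h]\big)=O_{\mathcal A}(\varepsilon^L). \tag{15}$$
*Moreover $\bar\rho(\beta\tau)=\rho^\delta(\tau)+O_{\mathcal A}(\varepsilon)$, and $g=O_{\mathcal A}(\varepsilon)$ on $[0,t_1]$.*

*Proof.* We solve the equation with zero right side by finitely many iterations. Each iteration may raise the degree and use more derivatives. This is harmless, because every $C^n$ norm is estimated at each step.

*Step 1: the interval $[0,t_1]$.* Here setting $\sigma=0$ changes (15) by $O_{\mathcal A}(\varepsilon^L)$. For $\sigma=0$ and $g$ even in $u$, formulas (12) and (13) and the symmetry $\eta\to-\eta$ give
$$v_1^L=-\varepsilon\rho'/\rho+\varepsilon^3A_1,\qquad v_2^L=\varepsilon^4uA_2,$$
with $A_1,A_2$ regular and independent of $u$ and $g$. With $g=\varepsilon\tilde g$, the equation becomes
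$$
\begin{aligned}
\partial_\tau\rho&=\rho''-\varepsilon^2\partial_\theta(\rho A_1),\\
\partial_\tau\tilde g&=\partial_\theta(\tilde g\rho'/\rho)+A_2\rho\,(u^2-1)-\varepsilon^2\big[\partial_\theta(A_1\tilde g)+A_2(\partial_u-u)(u\tilde g)\big].
\end{aligned}
$$
First omit the $\varepsilon^2$ terms, and then repeatedly evaluate them at the previous iterate. Each step is a linear heat equation followed by a linear transport equation, with data $(\rho_0,0)$, on a bounded interval of $\tau$. Evenness and zero mean of $\tilde g$ are preserved. The $j$-th difference of iterates is $O_{\mathcal A}(\varepsilon^{2j})$. This gives (15), with $\bar\rho$ within $O_{\mathcal A}(\varepsilon^2)$ of the heat flow.

*Step 2: the equations after $t_1$.* Let $H_n$ be the monic Hermite polynomials, so $H_1=u$ and $H_3=u^3-3u$. Insert (14), and separate the equation into its Gaussian mean and the remainder:
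$$
\begin{aligned}
\partial_t\rho&=\varepsilon^2\partial_\theta\big(\rho'-\sigma X\langle\omega\mathsf M\partial_ug+aug\rangle\big)+\varepsilon^3J_1,\\
\partial_tg&=\mathcal L_\sigma g-\sigma a\,(X\rho'H_1-X'\rho H_3)+\varepsilon J_2.
\end{aligned} \tag{16}
$$
Here $\mathcal L_\sigma=s\omega(\partial_u-u)\mathsf M\partial_u$, the $J_i$ are regular, and $\langle J_2\rangle=0$.

At $\sigma=\sigma_*$ we have $a=1/s$ and $\omega=1-a^2$. Mehler's formula gives $\mathsf MH_n=a^nH_n$, and so $\mathcal L_{\sigma_*}H_n=-s\omega na^{n-1}H_n$. The leading terms in the second line of (16) then cancel for
$$g_*[\rho]=\sigma_*^3\Big(-X\rho'H_1+\frac{s^2}3X'\rho H_3\Big).$$
For this choice, the first line has leading term $\varepsilon^2\mathcal D\rho$, where
$$
\mathcal D\rho=\partial_\theta\Big(\big(1+\sigma_*^4(1-s^{-2}+s^{-1})X^2\big)\rho'\Big)=\partial_\theta\big((1+\kappa\sin^2\theta)\rho'\big).
$$
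In terms of $\gamma=g-g_*[\rho]$, system (16) is therefore equivalent to
$$
\begin{aligned}
\partial_t\rho&=\varepsilon^2\big[\mathcal D\rho+\mathsf N_1\gamma+(\sigma_*-\sigma)\mathsf N_2\rho+\varepsilon J_1\big],\\
\partial_t\gamma&=\mathcal L_\sigma\gamma+(\sigma_*-\sigma)\mathsf N_3\rho+\varepsilon J_3.
\end{aligned} \tag{17}
$$
The $\mathsf N_i$ are linear regular expressions. The regular term $\varepsilon J_3$ includes $-g_*[\partial_t\rho]$, with $\partial_t\rho$ substituted from (16).

*Step 3: iteration after $t_1$.* The operator $\mathcal L_\sigma$ preserves the finite-dimensional space of mean-zero polynomials of degree at most $n$. On that space it is Lipschitz in $\sigma$ and negative definite at $\sigma_*$. It is nonpositive at $0$, where $\mathcal L_0g=-s\langle ug\rangle u$. Thus $\langle g\mathcal L_\sigma g\rangle\le(C\vartheta-c\sigma)\langle g^2\rangle$. By (11), its propagator satisfies
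$$\|U(t,t')\|\le C\exp\Big(-c\int_{t'}^t\sigma\Big). \tag{18}$$
Within $[t_1,\beta T]$, the integral of this bound in either variable is $O(\ell)$. Its integral in $t$ is $O(1)$ when $t'\ge t_2$.

All iterates take the data at $t_1$ from Step 1. Let $\rho^0$ solve $\partial_t\rho^0=\varepsilon^2\mathcal D\rho^0$. It is bounded below by the maximum principle. Let $\gamma^0$ solve the second line of (17) with $\rho^0$ and without $J_3$. Then $\gamma^0=O_{\mathcal A}(\ell)$, and the time integral of each of its norms is $O(\ell^2)$.

Given $(\rho^j,\gamma^j)$, solve the second line for $\gamma^{j+1}$, with its last two terms evaluated at $(\rho^j,\gamma^j)$. Then solve the first line for $\rho^{j+1}$, using $\mathsf N_1\gamma^{j+1}$ and again evaluating the last two terms at $(\rho^j,\gamma^j)$.

Suppose $\rho^j-\rho^{j-1}=O_{\mathcal A}(e_j)$ and $\gamma^j-\gamma^{j-1}=O_{\mathcal A}(\tilde e_j)$. By (11) and (18), in each norm,
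$$\varepsilon^2\int_{t_1}^{\beta T}|\gamma^{j+1}-\gamma^j|\,dt\le\varepsilon\ell^C(e_j+\tilde e_j).$$
The semigroup $e^{\tau\mathcal D}$ is bounded on every Sobolev space for $\tau\le T$. Duhamel's formula thus allows the choices
$$
e_1=\tilde e_1=\varepsilon\ell^C,\qquad e_{j+1}=\varepsilon\ell^C(e_j+\tilde e_j),\qquad \tilde e_{j+1}=\ell^C(e_j+\varepsilon\tilde e_j).
$$
Every two steps gain a factor $\varepsilon\ell^C$, and the $\rho^j$ stay bounded below. Finitely many steps give (15), with $\bar\rho=O_{\mathcal A}(1)$ and $g=O_{\mathcal A}(\ell)$.

It remains to remove the logarithms. The source in the second line of (16) is $O_{\mathcal A}(\sigma+\varepsilon\ell^C)$, so (18) gives $g=O_{\mathcal A}(1)$. The $J_i$ are then bounded, and (17) and (18) give $\int|\gamma|\,dt\le C(\ell^2+\varepsilon^{-1})$. Hence $\bar\rho-\rho^0=O_{\mathcal A}(\varepsilon)$. Finally, by (11), moving the switching time from $\varepsilon^2t_1$ to $\min(\tau_\delta,T)$ costs $O(\varepsilon^2\ell)$. ∎

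### B.3 The linearized equation

Define
$$
\alpha=\max\Big\{\frac1{s^2+1},\ \max_{0\le y\le1}\min\Big(y-\frac12,\ \frac{y(s-y)}{s^2-y}\Big)\Big\}.
$$
We have $\alpha<1/2$, because the last fraction equals $1/(s+1)$ at $y=1$. Set
$$\lambda=\varepsilon^L=e^{-R^2/4},\qquad \psi(u)=e^{\alpha u^2/2},\qquad \Omega=\mathbb T\times[-R-2,R+2].$$
Then
$$\|\psi\|\le C,\qquad \lambda\psi\prec\lambda^{1-2\alpha}\quad\text{on }\Omega. \tag{19}$$
By choosing $L$ large, we can thus make $\lambda\psi$ smaller on $\Omega$ than any prescribed power of $\varepsilon$.

Let $\bar\mu=hG$ on $\Omega$, where $h$ is bounded above and below. Let $\zeta_0(u)$ be a smooth cutoff with bounded derivatives, equal to $1$ for $|u|\le R$ and to $0$ for $|u|\ge R+1$. Put
$$\mu^\circ=\zeta_0\bar\mu,\qquad Z^\circ=\int k\,d\mu^\circ,\qquad v^\circ=v[\mu^\circ].$$
The linearization of $v$ at $\mu^\circ$ in the direction $f\bar\mu$ is
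$$\mathcal Tf(x)=\frac1{Z^\circ(x)}\int\big(b-v^\circ(x)\big)\,k\,f(x')\,\bar\mu(dx').$$

Call a kernel relative to $d\theta'du'$ *admissible* if it and its $D$-derivatives in $x$ are bounded by
$$C(1+|u|+|u'|)^C\,\varepsilon^{-1}\exp\Big(-\frac{\eta^2}6-\frac{(u'-au)^2}{2\omega}\Big).$$
We have $a^2/(2-\omega)=q^2/(s^2+q)\le\alpha$. Lemma C.3 and an integration by parts therefore show that an admissible vector kernel $\mathcal K$ satisfies
$$\Big|\int Df\cdot\mathcal K\tilde f\;G\Big|\le C\|f\|\,\|\tilde f\| \tag{20}$$
for smooth compactly supported $f$.

**Lemma B.2.** *On $\Omega$, together with one $D$-derivative,*
$$Z^\circ/Z_0=\bar\rho+\varepsilon\mathsf Mg+O\big(\varepsilon^2(1+|u|)^C\big),\qquad v^\circ=v^L[h]+O(\varepsilon^{-1}\lambda\psi).$$
*For $f$ supported in $\Omega$,*
$$
h\,\mathcal Tf=-\mathsf S\,\mathsf PDf+\varepsilon\,\mathbb E[Af(x')]+\varepsilon^2\mathcal Kf,\qquad
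\mathsf S=\bar\rho\begin{pmatrix}1&-\sigma\omega X\\0&s\omega\end{pmatrix}. \tag{21}
$$
*Here $\mathcal K$ is admissible on $\Omega\times\Omega$. The function $A$ is a polynomial in $(u,u',\eta)$ with coefficients $O_{\mathcal A}(1)$, smooth in $\sigma$, and $\mathbb EA=0$. If $\sigma=0$ and $g=0$, then $A=-\bar\rho'\,(\eta^2-1,\ s\eta u')$.*

*Proof.* On $\Omega\times\Omega$ we have $r,r'=1-O(\varepsilon^2R^2)$. Since $1-\cos y\ge2y^2/\pi^2$ for $|y|\le\pi$,
$$e^{\Lambda-\eta^2/2}\le Ce^{-\eta^2/5}. \tag{22}$$
This remains true if $\varepsilon$ is decreased at fixed $\sigma,\eta,u,u'$. The derivatives of $\Lambda$, $b$ and $h(\theta+\varepsilon\eta,u')$ in $\varepsilon,\theta,\eta,u$ are bounded by polynomials in $|\eta|,|u|,|u'|$. Hence the Taylor remainder of order $n$ of either integrand in (13), multiplied by the Gaussian density, is $\varepsilon^n$ times an admissible kernel.

In the polynomial terms, extending the range of $\eta$ to $\mathbb R$ adds an admissible kernel times $O(\varepsilon^n)$, for any $n$. Removing $\zeta_0(u')$ costs $O(\ell^C\lambda\psi)$. This follows from Cauchy–Schwarz, identity (29) below, and $\int_{|u'|>R}|u'|^nG\le\ell^C\lambda^2$. Since $Z^\circ/Z_0$ is bounded below on $\Omega$, the first two claims follow.

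Now expand the kernel of $h\mathcal T$ to first order, using these claims and (19). The leading term is
$$\bar\rho\;\mathbb E\big[\big(-\eta+\sigma X(u'-au),\ -s(u'-au)\big)f(x')\big],$$
which equals $-\mathsf S\,\mathsf PDf$ by Gaussian integration by parts. The next coefficient is $A$. It has mean zero because $\mathbb E[(b-v^L)e^\Lambda h]$ vanishes formally to order $L$. For $\sigma=0$ and $g=0$, it is the centered version of $\bar\rho'\eta\,(-\eta,-su')$. ∎

**Proposition B.3.** *For smooth $f$ supported in the interior of $\Omega$,*
$$\int Df\cdot\mathcal Tf\;\bar\mu\le C\big(\varepsilon^2+\vartheta+\varepsilon\mathbf 1_{[t_1,t_2]}\big)\|f\|^2.$$

*Proof.* The last term of (21) contributes $O(\varepsilon^2)\|f\|^2$ by (20). The kernels of the first two terms, and their $\sigma$-derivatives at fixed $\bar\rho$ and $g$, are admissible uniformly for $\sigma\in[0,\sigma_*]$. At a cost $C\vartheta\|f\|^2$, we may thus replace $\sigma$ by $0$ for $t<t_2$ and by $\sigma_*$ for $t>t_2$.

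*The leading term.* At these two values $\omega=1-a^2$. So $\mathsf P$ is the product of a heat operator in $\theta$ and a Mehler operator in $u$, and it is self-adjoint and nonnegative. Its square root has the same form, with $\eta$ of variance $1/2$ and $(a,\omega)$ replaced by $(\sqrt a,1-a)$. Estimate (20) also holds for these parameters, since $a/(1+a)<1/2$.

The symmetric part of $\mathsf S$ is uniformly positive definite, because
$$\sigma^2\omega X^2\le w^2/s^2<4s.$$
As $\mathsf S$ is smooth in $\theta$ and independent of $u$, the commutator $[\mathsf S,\mathsf P^{1/2}]$ is $\varepsilon$ times an admissible kernel. Writing $I=\|\mathsf P^{1/2}Df\|$, we obtain
$$-\int Df\cdot\mathsf S\,\mathsf PDf\;G\le-cI^2+C\varepsilon\|f\|\,I. \tag{23}$$

*The first-order term.* For $t\in[t_1,t_2]$ it contributes at most $C\varepsilon\|f\|^2$, by (20).

For $t>t_2$, expand $A$ in Hermite polynomials of $\eta$ and $(u'-au)/\sqrt\omega$. Since $\mathbb EA=0$, this gives a finite sum
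$$\mathbb E[Af]=\sum_{i,j}p_{ij}\,\mathsf PD^jD_if,\qquad p_{ij}=O_{\mathcal A}(1),$$
over $i\in\{1,2\}$ and multi-indices $j=(j_1,j_2)$. We have
$$\mathsf PD^jD_if=s^{j_2}\big(D^j\mathsf P^{1/2}\big)\big(\mathsf P^{1/2}D_if\big),$$
and $p_{ij}D^j\mathsf P^{1/2}$ is admissible. The contribution is thus at most $C\varepsilon\|f\|I$.

For $t<t_1$ we have $g=O_{\mathcal A}(\varepsilon)$, so we may set $g=0$ at a cost $C\varepsilon^2\|f\|^2$. Then $\mathbb E[Af]=-\bar\rho'D_1\mathsf P(D_1f,sD_2f)$, and the contribution is again at most $C\varepsilon\|f\|I$.

Adding (23) and using $C\varepsilon\|f\|I-cI^2\le C'\varepsilon^2\|f\|^2$ completes the proof. ∎

### B.4 Proof of Theorem 3.2

For a signed measure $m$ and $x\in\Omega$, set
$$Y_m(x)=\frac1{Z^\circ(x)}\int k\,d|m|,\qquad Y=Y_{\mu-\mu^\circ}.$$
We run a continuation argument on $\sup_\Omega Y$. This quantity is continuous in time, because $\mu_t$ is the image of an $L^1$ density under a smooth flow. Assume that on some interval $[0,t_*]$, with $t_*\le\beta T$,
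$$\sup_\Omega Y\le\varepsilon^{C_1+3}, \tag{24}$$
where $C_1>0$ is an absolute constant fixed in Step 1.

*Step 1: the velocity.* We first show that $|u|\le\varepsilon^{-5}$ on the support of $\mu_t$. This is automatic when $\sigma\ge\varepsilon^4$. Before that time, let $u_{\max}$ be the maximum of $|u|$ on the support. Initially it is at most $\log\beta$.

As long as $u_{\max}\le\varepsilon^{-3}$, formula (12) shows that $k((\theta,u),x')$ and $k((\theta,0),x')$ are comparable on the support. By (24), the attention mean of $|u'|$ is then at most $C(R+\varepsilon^3u_{\max})\le CR$. The bracket in $b_2$ is at most $C\varepsilon^2$. Hence $\frac d{dt}|u|\le CR+C\varepsilon^2|u|$, which gives $u_{\max}\le CR\varepsilon^{-2}<\varepsilon^{-3}$. This proves the claim.

It follows that $b$, $Db$ and $D\log k$ are $O(\varepsilon^{-5})$ for $x\in\Omega$ and $x'\in\Omega\cup\operatorname{supp}\mu$. With $v=v[\mu]$, we have the exact identity
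$$v-v^\circ=\frac{\int(b-v^\circ)\,k\,d(\mu-\mu^\circ)}{Z^\circ+\int k\,d(\mu-\mu^\circ)}.$$
Define the residual $\mathcal R=(\partial_t\bar\mu+D\cdot(\bar\mu v))/\bar\mu$, and define $\mathcal R^\circ$ in the same way with $v^\circ$. By (15) and Lemma B.2, $|\mathcal R^\circ|\prec\lambda\psi$.

Differentiate the identity once. For an absolute constant $C_1$ and any decomposition $\mu-\mu^\circ=f\bar\mu+\nu$ with $f$ supported in $\Omega$, we get
$$
|\mathcal R-\mathcal R^\circ|\le\varepsilon^{-C_1}Y,\qquad
\Big|\mathcal R-\mathcal R^\circ-\frac{D\cdot(\bar\mu\,\mathcal Tf)}{\bar\mu}\Big|\le\varepsilon^{-C_1}(Y^2+Y_\nu). \tag{25}
$$
The first bound also holds for $v-v^\circ$ and its derivatives. For large $L$, (19) and (24) now give $|\mathcal R|\le2\varepsilon^3$ and $|v|+|Dv|\le\varepsilon^{-1}$ on $\Omega$.

*Step 2: decomposition of $\mu$.* Let $\zeta_1(u)$ be a cutoff equal to $1$ for $|u|\le R+1$ and vanishing near $\partial\Omega$. Solve
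$$\partial_tF+\zeta_1v\cdot DF=-\zeta_1\mathcal R,\qquad F(0)=0$$
on $\Omega$. Then $|F|\le2T\varepsilon$. Put
$$f=\zeta_0(e^F-1),\qquad \tilde\mu=\mu^\circ+f\bar\mu=\zeta_0e^F\bar\mu,\qquad \nu=\mu-\tilde\mu.$$

The measure $\tilde\mu$ solves the continuity equation with the true velocity $v$ and the source $e^F\bar\mu\,v_2\,\partial_u\zeta_0$. This source is supported in $|u|\ge R$, so its total variation is at most $C\varepsilon^{-1}\lambda^2$. Initially $\|\nu\|_{TV}\le C\lambda^2$. Transport preserves total variation, and therefore
$$\|\nu_t\|_{TV}\prec\lambda^2. \tag{26}$$

*Step 3: the tails.* With $z_0$ from Appendix A.1, let
$$\varphi(z)=\exp\Big(\frac{\beta(s-1)}2\min(z^2,z_0^2)\Big),\qquad \Phi=\int(\varphi-\lambda^{-1})_+\,d\mu_t.$$
We have $\varphi\le e^{u^2/(2(s+1))}$ and $s>1$. So $\Phi(0)\le\lambda\int\varphi^2d\mu_0\le C\lambda$, and $\varphi<\lambda^{-1}$ on the support of $\tilde\mu$. The latter implies
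$$\int\varphi\,d|\nu|\le\Phi+\lambda^{-1}\|\nu\|_{TV}.$$
By (6) and (8),
$$\dot\Phi\le C\beta\int_{\mathcal O\cap\{\varphi(z)>1/\lambda\}}\varphi(z)\,e^{\beta\langle x,B(x'-x)\rangle}\,\Pi(dx)\,\mu(dx').$$

We bound the integrand in two ways. First, $\varphi(z)^2=e^{\beta(\langle x,Bx\rangle-1)}$ on $\mathcal O$, so the integrand is at most
$$\lambda e^{\beta(|Bx'|-1)}\le\lambda e^{u'^2/2}.$$
The $\tilde\mu$-integral of this bound is $O(R\lambda)$.

Second, on $\mathcal O$ we have $2zz'-z^2\le\min(z^2,z'^2)$ and $|x-x'|\ge\gamma_0|z|$. So the integrand is also at most
$$\varphi(z')\,e^{-\beta\gamma_0^2z^2/2}\le\varphi(z')\,\lambda^{c_2},\qquad c_2=\gamma_0^2/(s-1).$$

Use the first bound for $\tilde\mu$ and the second for $|\nu|$. With (7) we find
$$\dot\Phi\le C\beta^2\Big(R\lambda+\lambda^{c_2}\big(\Phi+\lambda^{-1}\|\nu\|_{TV}\big)\Big).$$
For large $L$ we have $C\beta^2\lambda^{c_2}\le\varepsilon^2$. Gronwall's lemma and (26) then give
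$$\int\varphi\,d|\nu|\prec\lambda. \tag{27}$$

For $x\in\Omega$ and any $x'$,
$$k\le Ce^{s^2\sigma^2u^2/2},\qquad k\le C\varphi(z')\,e^{s\sigma^2u^2/2}.$$
The first bound uses $\langle x,Bx'\rangle\le|Bx|$. The second uses $2\langle x,Bx'\rangle\le\langle x,Bx\rangle+\langle x',Bx'\rangle$ if $|z'|\le z_0$, and $k\le1$ otherwise.

Divide by $Z^\circ\ge c\varepsilon e^{q\sigma^2u^2/2}$, and note that $\sigma^2=q/(s^2-q)$. From (26) and (27),
$$
Y_\nu\prec\min\Big\{\lambda^2e^{qu^2/2},\ \lambda\exp\Big(\frac{q(s-q)}{s^2-q}\,\frac{u^2}2\Big)\Big\}\prec\lambda\psi. \tag{28}
$$
The last step uses the definition of $\alpha$ and the bound $\lambda e^{u^2/4}\prec1$ on $\Omega$.

*Step 4: the entropy estimate.* Let $\mathcal E=\int_\Omega(e^F-1-F)\bar\mu$. Then $\mathcal E(0)=0$ and $\|f\|^2\le C\mathcal E$. Moreover,
$$\dot{\mathcal E}=-\int\zeta_1(e^F-1)\mathcal R\,\bar\mu+\int(e^F-1-F)\big(\partial_t\bar\mu+D\cdot(\zeta_1v\bar\mu)\big).$$
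The contributions of $|u|\ge R$ are $\prec\lambda^2$, and both cutoffs equal $1$ elsewhere. Up to such terms,
$$\dot{\mathcal E}\le-\int f\mathcal R\,\bar\mu+2\varepsilon^3\mathcal E.$$

By (22) and Lemma C.3,
$$\|Y_{f\bar\mu}\|\le C\|f\|,\qquad Y_{f\bar\mu}\le C\varepsilon^{-1/2}\psi\|f\|.$$
By (24), $\varepsilon^{-C_1}Y^2\le\varepsilon^3(Y_{f\bar\mu}+Y_\nu)$. Now insert (25), apply Proposition B.3, and use (19), (28) and Young's inequality. This gives
$$\dot{\mathcal E}\le C\big(\varepsilon^2+\vartheta+\varepsilon\mathbf 1_{[t_1,t_2]}\big)\mathcal E+\varepsilon^{-C_2}\lambda^2,$$
with $C_2$ independent of $L$. The coefficient of $\mathcal E$ has bounded integral by (11). Hence $\|f\|\prec\lambda$, and so
$$Y\le Y_{f\bar\mu}+Y_\nu\prec\lambda\psi\prec\varepsilon^{L(1-2\alpha)}\quad\text{on }\Omega.$$

For large $L$ this strictly improves (24). At $t=0$ we have $f=0$, and (28) holds without assuming (24), so the argument can start. All the estimates therefore hold on $[0,\beta T]$.

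In particular $\|\mu_t-\mu_t^\circ\|_{TV}\le C\|f\|+\|\nu\|_{TV}\le\varepsilon$. By Proposition B.1, $\mu^\circ_{\beta\tau}$ is within $C\varepsilon$ of $\rho^\delta(\tau)G$ in total variation. Returning to $z=\varepsilon\sigma u$ proves the theorem. ∎

## C Useful lemmas

The first lemma is a covering argument familiar from kernel regression [11].

**Lemma C.1.** *Let $m$ be a nonzero finite measure on $\mathbb S^2$ or $\mathbb T$, and let $\beta\ge1$. Let $k>0$ be a continuous kernel with $k\ge k_0$ at distances at most $\beta^{-1/2}$. Put $\Pi(dx)=m(dx)/\int k(x,x')\,m(dx')$. Then $\Pi$ has mass at most $C\beta$, and for each $c>0$,*
$$\sup_{x'}\int e^{-c\beta\operatorname{dist}(x,x')^2}\,\Pi(dx)\le C,$$
*where $C$ depends only on $k_0$ and $c$.*

*Proof.* On a set $E$ of diameter at most $\beta^{-1/2}$, the denominator is at least $k_0m(E)$. Hence $\Pi(E)\le1/k_0$. A ball of radius $j\beta^{-1/2}$ is covered by $Cj^2$ such sets. This gives the mass bound, and summing over annuli gives the second claim. ∎

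**Lemma C.2.** *Let $\rho$ be a nonzero measure on $\mathbb T$ of mass at most one, and let $d=\operatorname{dist}(\theta,\theta')$. Define*
$$Z(\theta)=\int e^{\beta(\cos d-1)}\rho(d\theta'),\qquad \Gamma^0=Z(\theta)^{-1}e^{\beta(\cos d-1)}\rho(d\theta)\rho(d\theta').$$
*Then $\beta\int d^2\,d\Gamma^0\le1.89$ for all $\beta$ larger than an absolute constant.*

*Proof.* By homogeneity we may assume that $\rho$ has mass one. Let $\rho_j$ be its convolution with the wrapped Gaussian of variance $j/\beta$. Since $1-\cos d\le\min(d^2/2,2)$ and $\pi^2/2>2$, we have, uniformly in $\rho$,
$$Z\ge(1-o(1))\sqrt{2\pi/\beta}\,\rho_1,\qquad \int e^{-\beta d^2/4}\rho(d\theta')\le\sqrt{4\pi/\beta}\,\rho_2.$$
Jensen's inequality in $\theta'$ gives
$$\beta\int\Big(1-\cos d-\frac{d^2}4\Big)d\Gamma^0\le\frac{\log2}2+\int\log\frac{\rho_2}{\rho_1}\,d\rho+o(1).$$
By Lemma C.1, $\beta\int d^4d\Gamma^0=O(1/\beta)$. So the left side equals $\frac\beta4\int d^2d\Gamma^0+o(1)$. On the right,
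$$\int\log\rho_1\,d\rho\ \ge\ \int\rho_{1/2}\log\rho_{1/2}\ \ge\ \int\rho_{1/2}\log\rho_2\ \ge\ \int\log\rho_2\,d\rho-\frac18.$$
These inequalities follow, in order, from Jensen's inequality, the nonnegativity of relative entropy, and the bound $(\log\rho_2)''\ge-\beta/2$ for mixtures of Gaussians of variance $2/\beta$. Thus $\beta\int d^2d\Gamma^0\le2\log2+\frac12+o(1)$, and $2\log2+\frac12<1.89$. ∎

**Lemma C.3.** *Let $0<\omega\le1$ and $p=a^2/(2-\omega)<1/2$. In the notation of Appendix B.1, suppose that*
$$|\mathcal K(x,x')|\le(1+|u|+|u'|)^n\,\varepsilon^{-1}\exp\Big(-\frac{\eta^2}6-\frac{(u'-au)^2}{2\omega}\Big).$$
*Then $\|\mathcal Kf\|\le C\|f\|$. If $n=0$, then also $|\mathcal Kf|\le C\varepsilon^{-1/2}e^{pu^2/2}\|f\|$. The constants are independent of $\varepsilon$ and locally uniform in $(a,\omega)$.*

*Proof.* Completing the square gives
$$\int e^{-(u'-au)^2/\omega}\,\frac{du'}{G(u')}=C_\omega\,e^{pu^2}. \tag{29}$$
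A polynomial weight changes the right side by at most a polynomial factor in $u$. Since $p<1/2$, the part of the bound that depends on $(u,u')$ defines a Hilbert–Schmidt operator on $L^2(G)$. The part that depends on $\theta'-\theta$ is a convolution kernel with $L^1$ norm $O(1)$ and $L^2$ norm $O(\varepsilon^{-1/2})$. Young's inequality gives the first claim, and Cauchy–Schwarz gives the second. ∎
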